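\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Iflow}{\dot{\mathcal I}}
\newcommand{\jap}[1]{\langle #1\rangle}
\title{\bfseries Approximating arbitrary nonreciprocal drifts\\ by forward-looking agents with a shared cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
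Forward-looking agents can break detailed balance even when their immediate preferences are reciprocal. We ask how far this effect can go. We consider $N\ge2$ agents who each steer one coordinate with diffusion coefficient $D$, pay for their own quadratic effort, and otherwise face one and the same periodic state cost. For every smooth periodic drift $F$ and every planning timescale, we construct shared costs whose feedback Nash trajectories approximate the diffusion with drift $F$ arbitrarily well. The equilibrium is unique at every finite horizon and converges to a stationary equilibrium as the horizon grows. The costs are smooth, but large and rapidly oscillating. We then determine how much entropy a stationary equilibrium must produce to imitate the density and current of the target. If each $F_i$ has zero mean along its own coordinate, the entropy production and information flows of the target can be approximated as well. Otherwise the entropy production $\sigma$ must diverge. The least possible limit of $\sigma\chi^2$ is exactly $d(F)^2/D$, where $\chi^2$ is the chi-squared error of the density and $d(F)$ is a weighted $L^1$ distance from $F$ to the fields with the zero-mean property.
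\end{abstract}

\section{Introduction}

Nonreciprocal forces produce steady currents, chasing, and oscillations that are impossible under detailed balance \cite{loos,fruchart}. For decision makers, the counterpart of reciprocity is a potential that generates everyone's instantaneous incentives \cite{monderer}. Such a potential makes myopic logit dynamics reversible \cite{blume}. Reversibility also holds for forward-looking agents in stationary mean-field games with quadratic or entropic control costs \cite{ullmo,hiura}. Dey \cite{dey} recently showed that it can fail for two forward-looking agents. In his linear--quadratic potential games the Nash drift acquires an antisymmetric part at third or fifth order in the planning timescale $\tau$, because each agent values the coordinate it does not control. The effect is weak: in his main coordination example the normalized entropy production peaks near $3\times10^{-4}$. He leaves open how much of this picture survives for nonlinear costs.

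Economic theory suggests that optimization alone restricts dynamics very little. Under sufficiently heavy discounting, any smooth map is the optimal policy of a discrete-time problem \cite{boldrin}, and there is an analogue for duopoly games \cite{dana}; see also \cite{akao}. Those constructions choose how payoffs depend jointly on states and actions, and give each player a payoff of its own. Neither freedom is available here. We fix the effort cost, so that a single optimizer can generate only gradient drifts, and we give all agents the same state cost.

In stochastic thermodynamics, steady states have been imitated by time-periodic driving \cite{raz,busiello}, and the fidelity of control has been related to its dissipation \cite{rotskoff}. Unresolved scales are also known to hide entropy production \cite{celani}. Our system has no external drive: any current must come from the agents' separate optimization.

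Our question is the following: \emph{which dynamics can foresight produce from a single shared cost, and how much entropy must be produced along the way?} Theorem~\ref{thm:main} shows that every diffusion with smooth periodic drift and the given noise can be approximated. This requires no extra agents, no heavy discounting, and no choice among finite-horizon equilibria. Theorem~\ref{thm:balanced} treats the targets whose entropy production can be matched too. Theorem~\ref{thm:price} gives the exact tradeoff between dissipation and accuracy for all other targets, optimized over stationary equilibria. The construction combines corrugations in the spirit of Nash's embedding theorem \cite{nash} with a ratchet drift familiar from homogenization and Brownian motors \cite{blp,jansons,reimann}. The main difficulty is that the agents react strategically to the ratchet. We show that, after averaging, the terms coupling their linearized equations cancel.

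\section{Shared-cost game and feedback Nash equilibrium}\label{sec:model}

\subsection{Dynamics, costs, and equilibrium selection}

Agents $i=1,\dots,N$, with $N\ge2$, control
\begin{equation}
 dx_i=u_i\,dt+\sqrt{2D}\,dW_i,
\end{equation}
where the $W_i$ are independent Wiener processes. Agent $i$ minimizes
\begin{equation}
 \E\int_0^T e^{-\rho t}\Big[c_i(x(t))+\frac r2u_i^2\Big]dt,
 \qquad \rho=\tau^{-1}>0,\quad T\in(0,\infty].
\end{equation}
Costs, feedbacks, and target drifts are $2\pi$-periodic in each coordinate, and the costs are smooth. Spatial integrals are normalized averages over a period. Measuring time in units of $1/D$ and costs in units of $rD^2$, we set $D=r=1$.

The game has a \emph{shared cost} if $c_1=\dots=c_N=U$. This is stronger than the potential condition $\partial_ic_i=\partial_iU$ of \cite{dey}. Myopic agents would descend $U$, and a planner minimizing the sum of the objectives would descend a single value function. Both obey detailed balance.

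A strategy is a bounded measurable feedback $u_i(t,x)$, independent of $t$ when $T=\infty$. We identify feedbacks that agree almost everywhere. An \emph{equilibrium} is a profile from which no agent gains by deviating, whatever the initial time and state. For $T=\infty$ we call it \emph{stationary}. Stationary equilibria of differential games need not be unique, and a standard way to choose one is through finite horizons \cite{weeren}. We call a stationary equilibrium $u$ \emph{selected} if every game with $T<\infty$ has exactly one equilibrium $u^T$, and $u^T(t,\cdot)\to u$ uniformly as $T\to\infty$ for each $t$.

\subsection{Hamilton--Jacobi--Bellman system and its linearization}

For $V=(V_1,\dots,V_N)$, let $\nabla V$ be the matrix with entries $\partial_mV_i$. For matrices $p,q$ define
\begin{equation}\label{eq:B}
 B_i(p,q)=\sum_m p_{mm}q_{im}+\sum_{m\ne i}p_{im}q_{mm},\qquad H(p)=\tfrac12B(p,p).
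\end{equation}
The form $B$ is symmetric. With $\N(V)=(\rho-\Delta)V+H(\nabla V)$, the stationary and finite-horizon systems are
\begin{align}
 \N(V)&=c,\label{eq:stat}\\
 \partial_s\widetilde V+\N(\widetilde V)&=c,\qquad \widetilde V(0)=0,\label{eq:fin}
\end{align}
where $s=T-t$. The following verification lemma is standard; see \cite{bf,xing} for the general theory and Appendix~\ref{app:select} for a proof.

\begin{lemma}\label{lem:verify}
The equilibria are exactly the profiles $u_i=-\partial_iV_i$, where $V$ is a solution with bounded gradient of Eq.~\eqref{eq:stat} if $T=\infty$, or of Eq.~\eqref{eq:fin} if $T<\infty$. Stationary equilibria are smooth. For $T<\infty$ there is at most one equilibrium.
\end{lemma}

We measure oscillations in the spaces $\A^\nu$ with norms
\[
 \|f\|_\nu=\sum_{\xi\in\mathbb Z^N}\jap{\xi}^\nu|\widehat f(\xi)|,\qquad \jap\xi=1+|\xi|.
\]
They satisfy $\sup|f|\le\|f\|_0$ and $\|fg\|_\nu\le\|f\|_\nu\|g\|_{|\nu|}$. In particular, $\|ge^{\ii\lambda k\cdot x}\|_\nu=O(\lambda^\nu)$ for smooth $g$, nonzero $k\in\mathbb Z^N$, and integer $\lambda\to\infty$. The letter $C$ denotes constants that may change between lines.

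Let $\Sigma=\{|\arg z|\le3\pi/4\}\cup\{0\}$ and $G_z=(z-\Delta)^{-1}$ for $z\in\Sigma$, with the convention that $G_0$ annihilates constants. On $\Sigma$, the quantity $|z+|\xi|^2|$ is comparable to $|z|+|\xi|^2$. Hence, for $z$ bounded away from zero,
\begin{equation}\label{eq:G}
 \|G_z\|_{\nu\to\nu+\theta}\le C|z|^{\theta/2-1},\qquad0\le\theta\le2.
\end{equation}
We write $\D_z$ for either $\nabla G_z$ or $\dv G_z$. Its symbol has the form $\ii L(\xi)/(z+|\xi|^2)$ with $L$ linear, and vanishes at $\xi=0$. For all $z\in\Sigma$,
\begin{equation}\label{eq:symbol}
 \Big|\frac{L(\xi)}{z+|\xi|^2}\Big|\le\frac{C}{|z|^{1/2}+\jap\xi},
 \qquad\text{so}\qquad \|\D_zM\|_{1/2\to1/2}\le C\|M\|_{-1/2}
\end{equation}
for multiplication by a matrix function $M$.

Define $M_Vq=B(\nabla V,q)$, so that $\|M_V\|_{-1/2}\le C\|V\|_{1/2}$, and put
\[
 K_V(z)=\|(I+\nabla G_zM_V)^{-1}\|_{1/2\to1/2},
\]
with value $\infty$ if the inverse does not exist. When $z\ne0$ and $K_V(z)<\infty$, the linearized operator has the inverse
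\begin{equation}\label{eq:res}
 (z-\Delta+M_V\nabla)^{-1}=G_z-G_zM_V(I+\nabla G_zM_V)^{-1}\nabla G_z:\ \A^{-1/2}\to\A^{3/2}.
\end{equation}
By Eq.~\eqref{eq:symbol} and a Neumann series, bounds on $K_V$ survive changes of $V$ that are small in $\A^{1/2}$.

\subsection{Selection and averaging estimates}

We need three estimates, proved in the appendices. For $\gamma>0$ and $0<\alpha\le\pi/4$, let $S_{\gamma,\alpha}\subset\Sigma$ be the closed sector $\{\gamma+w:|\arg w|\le\pi/2+\alpha\}$.

\begin{lemma}[Selection]\label{lem:select}
There is $C=C(N,K,\gamma,\alpha)$ with the following property. Let $\rho\ge2\gamma$, and let $V$ be a smooth solution of Eq.~\eqref{eq:stat} with
\[
 \|V\|_{1/2}\le K,\qquad \sup_{S_{\gamma,\alpha}}K_V\le K,\qquad \|V\|_{1/4}\le\rho^{1/8}/C.
\]
Then Eq.~\eqref{eq:fin} has a global solution, continuous in $\A^1$, and
\begin{equation}\label{eq:turnpike}
 \|\widetilde V(s)-V\|_1\le C\|V\|_{1/4}\,s^{-3/8}e^{-\rho s/4}.
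\end{equation}
In particular, the equilibrium defined by $V$ is selected.
\end{lemma}

\begin{lemma}[Scalar drifts]\label{lem:scalar}
Let $b$ be a smooth real vector field. On $\A^{1/2}$, the map $P\mapsto P+\dv G_0(bP)$ is invertible, and so is $q\mapsto q-\nabla G_z(b\cdot q)$ for $\re z>0$. For each $\gamma>0$, the latter inverse is uniformly bounded on $S_{\gamma,\alpha}$ if $\alpha$ is small enough.
\end{lemma}

\begin{lemma}[Averaging]\label{lem:average}
Let $M_k$ be smooth matrix functions indexed by a finite symmetric subset of $\mathbb Z^N\setminus\{0\}$. For integer $\lambda\ge1$ put
\begin{equation}\label{eq:Mbar}
 M^\lambda=\lambda^{1/2}\sum_kM_ke^{\ii\lambda k\cdot x},\qquad
 \overline M=-\sum_kM_{-k}\frac{\ii L(k)}{|k|^2}M_k.
\end{equation}
Suppose that $z\in\Sigma$ and $\|(I+\D_z\overline M)^{-1}\|_{1/2\to1/2}\le K$. There are $\eta_0,C>0$, depending only on $K$, $L$, and the family $(M_k)$, such that
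\[
 \eta:=\lambda^{-1/2}+\|M-M^\lambda\|_{-1/2}\le\eta_0
 \quad\Longrightarrow\quad \|(I+\D_zM)^{-1}\|_{1/2\to1/2}\le C.
\]
If also $|z|\le1$, the solutions of $q+\D_zMq=g$ and $\bar q+\D_z\overline M\bar q=g$ satisfy
\begin{equation}\label{eq:flux}
 \|q-\bar q\|_0+\|Mq-\overline M\bar q\|_{-1}\le C\eta\|g\|_1.
\end{equation}
\end{lemma}

\section{Stationary observables and balanced drifts}

A smooth drift $b$ has a unique stationary density $P_b>0$ on the torus, with divergence-free current $J_b=bP_b-\nabla P_b$. The normalized Fokker--Planck equation is
\begin{equation}\label{eq:FP}
 P_b+\dv G_0(bP_b)=1.
\end{equation}
The entropy production and the information flow into agent $i$ are \cite{loos,horowitz}
\begin{equation}
 \sigma_b=\int\frac{|J_b|^2}{P_b},\qquad \Iflow_i(b)=\int J_{b,i}\,\partial_i\ln P_b.
\end{equation}
The marginal densities in the usual definition of $\Iflow_i$ drop out because $\dv J_b=0$. The same fact gives, for every smooth $\phi$,
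\begin{equation}\label{eq:variational}
 \int|b+\nabla\phi|^2P_b=\sigma_b+\int|\nabla(\phi+\ln P_b)|^2P_b\ \ge\ \sigma_b.
\end{equation}

We call a smooth field $b$ \emph{balanced} if $\int b_i\,dx_i=0$ for every $i$ and all values of the other coordinates. Equivalently, $b_i=-\partial_iR_i$ for smooth periodic functions $R_i$. This is much weaker than detailed balance. For example, the nonreciprocal phase model $b_i=\sum_jg_{ij}\sin(x_j-x_i)$ is balanced for every matrix $(g_{ij})$, whereas a nonzero constant field is not. By Lemma~\ref{lem:verify}, every stationary equilibrium drift is balanced.

\section{Shared costs: emergence of arbitrary drifts}

\subsection{Approximation of trajectories}

Although equilibrium drifts are balanced, their trajectories can follow any target.

\begin{theorem}\label{thm:main}
Let $N\ge2$, let $F$ be a smooth periodic vector field, and let $0<\rho_0\le\rho_1<\infty$. There are a constant $C$ and, for every sufficiently large integer $\lambda$, a smooth periodic shared cost $U_\lambda$ such that the following hold for all $\rho\in[\rho_0,\rho_1]$.
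\begin{enumerate}
\item[(a)] Each finite-horizon game has exactly one equilibrium $u^T$, and these converge to a selected stationary equilibrium $u$.
\item[(b)] If $dx=u(x)\,dt+\sqrt2\,dW$ and $dy=F(y)\,dt+\sqrt2\,dW$ start at the same point, then for all $t_1>0$,
\[
 \E\sup_{t\le t_1}|x(t)-y(t)|^2\le Ce^{Ct_1}\lambda^{-1}.
\]
For every $T<\infty$, the path laws on $[0,T]$ under $u^T$ and under $u$ differ by at most $C\lambda^{-1/4}$ in total variation.
\item[(c)] The stationary state satisfies
\[
 \sup|P_u-P_F|+\|J_u-J_F\|_{-1}\le C\lambda^{-1/2},\qquad\sigma_u\le C\lambda.
\]
\end{enumerate}
\end{theorem}

For a constant target $F=\omega$, part (c) says that agents with identical preferences wind around the torus forever, with mean velocity $\int J_u=\omega+O(\lambda^{-1/2})$.

Periodicity of the target is inessential on finite time intervals. Let $F$ be any smooth field on $\mathbb R^N$ whose diffusion does not explode, and fix the initial point and $t_1$. Choose a box that $y$ leaves before $t_1$ with small probability, and a smooth field of large period equal to $F$ on that box. After rescaling space, Theorem~\ref{thm:main} applies to this field and makes $\sup_{t\le t_1}|x-y|$ small in probability. This covers noisy limit-cycle oscillators, the noisy Lorenz system, and the conformist--contrarian dynamics of \cite{dey}.

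The proof has two ingredients. A corrugation makes a shared cost act like $N$ unrelated costs, and a ratchet converts suitable unrelated costs into the drift $F$.

\subsection{Corrugations: unequal incentives from one cost}

Given smooth costs $c_1,\dots,c_N$, choose $\kappa>\max_i\sup|c_i|$. For integer $\mu\ge1$ define
\begin{equation}\label{eq:U}
 \Phi=\frac2\mu\sum_{j=1}^N\sqrt{c_j+\kappa}\,\sin(\mu x_j),\qquad
 U=|\nabla\Phi|^2-\Delta\Phi-\kappa.
\end{equation}
The physical idea is as follows. Agent $j$ works to stay in the troughs of the corrugation along $x_j$. Everyone shares the benefit, which the term $|\nabla\Phi|^2$ offsets. Only agent $j$ pays for the effort, at the mean rate $c_j+\kappa$. That private bill can depend in any way on the other agents' coordinates. Write $\bm1=(1,\dots,1)$.

\begin{proposition}\label{prop:corr}
For each $K$ there are $e_0,C>0$ with the following property. Suppose that $R$ is smooth and real, and that
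\[
 \rho\ge1/K,\qquad\|R\|_{1/2}\le K,\qquad K_R(\rho)\le K,\qquad e:=\|\N(R)-c\|_{-1/2}\le e_0.
\]
Then, for all large $\mu$, the system $\N(V)=U\bm1$ has a smooth real solution
\[
 V=R+\Phi\bm1+Z,\qquad\|Z\|_{3/2}\le Ce+O(\mu^{-1/2}),\qquad\|\Phi\|_{1/2}=O(\mu^{-1/2}).
\]
The $O$-terms and the threshold for $\mu$ depend on $K,R,c,\kappa$ and an upper bound for $\rho$.
\end{proposition}

\begin{proof}
The bound on $\Phi$ is immediate. By Eq.~\eqref{eq:B}, $H_i(\nabla(\Phi\bm1))=|\nabla\Phi|^2-\frac12(\partial_i\Phi)^2$. The residual $f=\N(R+\Phi\bm1)-U\bm1$ therefore has components
\[
 f_i=[\N_i(R)-c_i]+\rho\Phi+B_i(\nabla R,\nabla(\Phi\bm1))+\big[c_i+\kappa-\tfrac12(\partial_i\Phi)^2\big].
\]
In $\A^0$ we have $\partial_i\Phi=2\sqrt{c_i+\kappa}\cos(\mu x_i)+O(\mu^{-1})$. The last bracket thus equals $-(c_i+\kappa)\cos(2\mu x_i)+O(\mu^{-1})$. Up to $O(\mu^{-1})$ in $\A^0$, everything after the first bracket is a finite sum of fixed smooth functions times $e^{\pm\ii\mu x_j}$ or $e^{\pm2\ii\mu x_j}$. Hence $\|f\|_{-1/2}\le e+O(\mu^{-1/2})$.

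It remains to solve
\[
 Z=-(\rho-\Delta+M_{R+\Phi\bm1}\nabla)^{-1}\big[f+H(\nabla Z)\big].
\]
For large $\mu$ we have $K_{R+\Phi\bm1}(\rho)\le2K$. By Eq.~\eqref{eq:res}, the inverse then maps $\A^{-1/2}$ to $\A^{3/2}$ with norm at most some $C_1(K)$. The map $Z\mapsto H(\nabla Z)$ is a bounded quadratic map from $\A^{3/2}$ to $\A^{-1/2}$. For small $\|f\|_{-1/2}$, the right side is therefore a contraction on the real ball of radius $2C_1\|f\|_{-1/2}$. Finally, if $V\in\A^\nu$ with $\nu\ge1$, then $H(\nabla V)\in\A^{\nu-1}$, and the equation gives $V\in\A^{\nu+1}$. So $V$ is smooth.
\end{proof}

\subsection{A ratchet with decoupled strategic response}

Let $\bm e_j$ be the coordinate vectors, and read the index $N+1$ as $1$. We prescribe the value functions
\begin{equation}\label{eq:R}
 R=\lambda^{-1/2}\sum_{j=1}^N\cos(j\lambda x_{j+1})
 \Big[\frac{8F_j(x)}{j}\cos(j\lambda x_j)\,\bm e_j-\sin(j\lambda x_j)\,\bm e_{j+1}\Big].
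\end{equation}
Thus $R=\lambda^{-1/2}\sum_kA^ke^{\ii\lambda k\cdot x}$ with $A^{-k}=\overline{A^k}$, and $\|R\|_\nu=O(\lambda^{\nu-1/2})$. Writing $l=j+1$, the $2N$ distinct pairs $\pm k$ are represented by
\begin{equation}\label{eq:modes}
 k=j(\bm e_j\pm\bm e_l),\qquad A^k=\frac{2F_j}{j}\bm e_j+\frac{\ii}4\bm e_l,\qquad
 w:=\im\big(\overline{A^k_j}A^k_l\big)=\frac{F_j}{2j}.
\end{equation}
Up to $O(\lambda^{-1})$ in $\A^{-1/2}$, both the drift $(-\partial_iR_i)_i$ and the coefficient $M_R$ have the form $M^\lambda$ of Eq.~\eqref{eq:Mbar}. Their amplitudes are, respectively,
\begin{equation}\label{eq:amplitudes}
 u^k=(-\ii k_iA^k_i)_i,\qquad M_kq=\ii B(A^kk^{\mathsf T},q).
\end{equation}

\begin{proposition}\label{prop:cancel}
For these amplitudes,
\begin{equation}\label{eq:drift}
 \sum_k\frac{\ii(k\cdot u^{-k})}{|k|^2}\,u^k=F.
\end{equation}
The average \eqref{eq:Mbar} of the $M_k$, taken with $\D_z=\nabla G_z$, is
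\begin{equation}\label{eq:diagonal}
 (\overline Mq)_i=-\sum_{m\ne i}F_m\,q_{im}.
\end{equation}
\end{proposition}

\begin{proof}
Fix one pair $\pm k$ and write $A=A^k$. Since $k_j^2=k_l^2=|k|^2/2$, the $k$ term in Eq.~\eqref{eq:drift} is
\[
 \tfrac{\ii}2(\bar A_j+\bar A_l)(k_jA_j\bm e_j+k_lA_l\bm e_l).
\]
The $-k$ term is its complex conjugate. The pair therefore contributes
\[
 f=w(k_j\bm e_j-k_l\bm e_l).
\]
Adding the two signs in Eq.~\eqref{eq:modes} gives $F_j\bm e_j$, which proves Eq.~\eqref{eq:drift}.

For Eq.~\eqref{eq:diagonal} it suffices to take $q$ real. Set $Y=B(Ak^{\mathsf T},q)$ and $\theta=k_jq_{jj}+k_lq_{ll}$. For $i\notin\{j,l\}$, Eq.~\eqref{eq:B} gives
\[
 Y_j=A_j\theta+A_lk_lq_{jl},\qquad Y_l=A_l\theta+A_jk_jq_{lj},\qquad Y_i=A_jk_jq_{ij}+A_lk_lq_{il}.
\]
Here $L(k)Y=Yk^{\mathsf T}$, so the pair contributes $2|k|^{-2}\im B(\bar Ak^{\mathsf T},Yk^{\mathsf T})$ to $\overline Mq$. Its components $j$, $l$, and $i$ are
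\begin{align*}
 \im[(\bar A_j+\bar A_l)Y_j+\bar A_jY_l]&=-w\theta+wk_lq_{jl}+w\theta=-f_lq_{jl},\\
 \im[(\bar A_j+\bar A_l)Y_l+\bar A_lY_j]&=w\theta-wk_jq_{lj}-w\theta=-f_jq_{lj},\\
 \im[(\bar A_j+\bar A_l)Y_i]&=-f_jq_{ij}-f_lq_{il}.
\end{align*}
Summing over the pairs, whose vectors $f$ add up to $F$, proves the claim.
\end{proof}

The cancellation of $\theta$ is the decisive step. It leaves the averaged linearized operator
\[
 Z_i\mapsto\Big(\rho-\Delta-\sum_{m\ne i}F_m\partial_m\Big)Z_i,
\]
which does not couple the agents. The maximum principle makes this operator stable however strong $F$ is and however patient the agents are.

\subsection{Proof of Theorem~\ref{thm:main}}

All constants $C$ below are independent of $\lambda$ and of $\rho\in[\rho_0,\rho_1]$.

\emph{The shared cost.} Take $\gamma=\rho_0/2$. By Eq.~\eqref{eq:diagonal}, the operator $I+\nabla G_z\overline M$ acts separately on each row of $q$. On row $i$ it is the operator of Lemma~\ref{lem:scalar} with $b=F-F_i\bm e_i$. Its inverse is therefore bounded on some sector $S=S_{\gamma,\alpha}$, which contains $[\rho_0,\rho_1]$. Lemma~\ref{lem:average} gives $\sup_SK_R\le C$ for large $\lambda$.

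Put $c=-\Delta R+H(\nabla R)$. These costs do not depend on $\rho$, and $\|\N(R)-c\|_{-1/2}=\rho\|R\|_{-1/2}\le C/\lambda$. Apply Proposition~\ref{prop:corr}, choosing $\mu=\mu(\lambda)$ so large that
\begin{equation}\label{eq:V}
 V=R+\Phi\bm1+Z,\qquad\|\Phi\|_{1/2}+\|Z\|_{3/2}\le C/\lambda
\end{equation}
for all $\rho\in[\rho_0,\rho_1]$. Let $U_\lambda$ be the resulting cost \eqref{eq:U} and $u_i=-\partial_iV_i$. Since $\|V-R\|_{1/2}\le C/\lambda$, Lemma~\ref{lem:average} applies to $M_V$ and to $u$, with the amplitudes \eqref{eq:amplitudes} and $\eta\le C\lambda^{-1/2}$.

\emph{Finite horizons.} We have $\sup_SK_V\le C$, $\|V\|_{1/2}\le C$, and $\|V\|_{1/4}\le C\lambda^{-1/4}$. Lemmas~\ref{lem:verify} and \ref{lem:select} give (a). By Eq.~\eqref{eq:turnpike},
\[
 \int_0^T\sup_x|u^T(t,x)-u(x)|^2\,dt\le C\lambda^{-1/2}\int_0^\infty s^{-3/4}e^{-\rho s/2}\,ds\le C\lambda^{-1/2}.
\]
Girsanov's theorem bounds the relative entropy of the two path laws by this integral. Pinsker's inequality then gives the total-variation bound in (b).

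\emph{Stationary state.} Apply Lemma~\ref{lem:average} to Eq.~\eqref{eq:FP}, with $\D_0=\dv G_0$, $M=u$, and $g=1$. Replacing $k$ by $-k$ in Eq.~\eqref{eq:Mbar} and using Eq.~\eqref{eq:drift} gives $\overline M=F$. Lemma~\ref{lem:scalar} supplies the required inverse, so
\[
 \|P_u-P_F\|_0+\|uP_u-FP_F\|_{-1}\le C\lambda^{-1/2}.
\]
This proves the first bound in (c). The second follows from Eqs.~\eqref{eq:variational} and \eqref{eq:V}:
\[
 \sigma_u\le\sup|u+\nabla\Phi|^2\le\|R+Z\|_1^2\le C\lambda.
\]

\emph{Trajectories.} We remove the oscillating drift by a change of variables of Zvonkin type \cite{zvonkin}. Apply Lemma~\ref{lem:average} with $\D_1=\nabla G_1$, $Mq=-u\cdot q$, and $g=\bm e_j-\nabla G_1F_j$. By Eq.~\eqref{eq:drift}, $\overline Mq=-F\cdot q$. Lemma~\ref{lem:scalar} again supplies the inverse, and $\bar q=\bm e_j$.

Define $\psi_j=G_1(u\cdot q-F_j)$. Equation~\eqref{eq:flux} gives $\|\psi_j\|_1\le C\lambda^{-1/2}$. The equation for $q$ reads $q=\bm e_j+\nabla\psi_j$, and consequently
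\[
 (\Delta+u\cdot\nabla)(x_j+\psi_j)=F_j+\psi_j.
\]
In particular, $\psi_j$ is smooth. It\^o's formula yields
\[
 x(t)-y(t)=\psi(x(0))-\psi(x(t))+\int_0^t\big[F(x)-F(y)+\psi(x)\big]ds+\sqrt2\int_0^t\nabla\psi(x)\,dW.
\]
Both $\psi$ and $\nabla\psi$ are uniformly $O(\lambda^{-1/2})$, and $F$ is Lipschitz. Gronwall's and Doob's inequalities give the remaining bound in (b). \qed

\section{Entropy production: the price of imitation}

Accurate trajectories can conceal a large entropy production, since Theorem~\ref{thm:main} allows $\sigma_u$ to grow like $\lambda$. We now determine when this growth is necessary. A sequence of smooth drifts $u_n$, with observables $P_n,J_n,\sigma_n$, \emph{imitates} $F$ if $P_n\to P_F$ uniformly and $J_n\to J_F$ as distributions.

\subsection{Balanced targets: no excess dissipation}

\begin{theorem}\label{thm:balanced}
Let $F$ be balanced and $\rho>0$. There are shared-cost games with stationary equilibria $u_n$ such that
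\[
 P_n\to P_F\ \text{uniformly},\quad J_n\to J_F\ \text{in }L^2,\quad\sigma_n\to\sigma_F,\quad\Iflow_i(u_n)\to\Iflow_i(F)\ \text{for all }i.
\]
There is $\rho_*(F)$ such that, for $\rho\ge\rho_*(F)$, these equilibria can be taken to be selected.
\end{theorem}

\begin{proof}
Write $F_i=-\partial_iR_i$ with $R$ smooth. The operator $\nabla G_\rho M_R$ is compact on $\A^{1/2}$, so $K_{\beta R}(\rho)<\infty$ for all real $\beta$ outside a discrete set. Choose such $\beta_n\to1$. Apply Proposition~\ref{prop:corr} to $\beta_nR$ with $c=\N(\beta_nR)$, so that $e=0$, and with $\kappa$ independent of $n$. For large enough $\mu_n$ we have $\|\Phi_n\|_{1/2}+\|Z_n\|_{3/2}\to0$, while $\nabla\Phi_n$ stays bounded. The equilibrium drifts are thus uniformly bounded and satisfy
\[
 u_n+\nabla\Phi_n\to F\ \text{uniformly},\qquad u_n\to F\ \text{in }\A^{-1/2}.
\]
Equations~\eqref{eq:symbol} and \eqref{eq:FP} and Lemma~\ref{lem:scalar} give $P_n\to P_F$ in $\A^{1/2}$. Hence $J_n\to J_F$ in $\A^{-1/2}$.

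Equation~\eqref{eq:variational} with $\phi=\Phi_n-\ln P_F$ gives $\limsup\sigma_n\le\sigma_F$. Therefore $J_n/\sqrt{P_n}$ converges weakly in $L^2$ to $J_F/\sqrt{P_F}$, and the upper limit of its norm does not exceed the norm of the limit. The convergence is then strong, which proves the claims about $J_n$ and $\sigma_n$. Next, $\nabla\ln P_n=u_n-J_n/P_n$ is bounded in $L^2$, so it converges weakly to $\nabla\ln P_F$. Pairing it with $J_n$ gives convergence of the information flows.

For the last assertion, use the symbol bound \eqref{eq:symbol} to choose $\gamma$ with $\|\nabla G_zM_R\|_{1/2\to1/2}\le1/4$ on $S_{\gamma,\pi/4}$. For $\rho\ge2\gamma$ we may take $\beta_n=1$. The value functions satisfy $V_n\to R$ in $\A^{1/2}$, so eventually $K_{V_n}\le2$ on this sector and $\|V_n\|_{1/4}\le\|V_n\|_{1/2}\le\|R\|_{1/2}+1$. These bounds do not involve $\rho$. Lemma~\ref{lem:select} therefore applies once $\rho$ exceeds a threshold depending only on $F$.
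\end{proof}

\subsection{General targets: an exact dissipation--accuracy law}

Define the density error and the distance to the balanced fields by
\begin{equation}
 \chi_n^2=\int\frac{(P_n-P_F)^2}{P_F},\qquad d(F)=\inf_{b\ \mathrm{balanced}}\int|F-b|\,P_F.
\end{equation}
For each $i$ we have $d(F)\ge(\min P_F)\int|\int F_i\,dx_i|$. Thus $d(F)=0$ exactly when $F$ is balanced.

\begin{theorem}\label{thm:price}
Let $N\ge2$, let $F$ be smooth and periodic, and let $\rho>0$. Every sequence of stationary equilibria that imitates $F$, with shared or unrelated costs, satisfies
\begin{equation}\label{eq:price}
 \liminf_{n\to\infty}\sigma_n\chi_n^2\ge d(F)^2.
\end{equation}
There is a sequence of stationary equilibria of shared-cost games that imitates $F$ and has $\sigma_n\chi_n^2\to d(F)^2$.
\end{theorem}

In the original units the constant is $d(F)^2/D$. Together, Theorems~\ref{thm:balanced} and \ref{thm:price} show that \emph{a target can be imitated with bounded entropy production if and only if it is balanced}. For $F=\omega$, Jensen's inequality gives $d(F)=|\omega|$, so the optimal law is $\sigma_n\sim\sigma_F/\chi_n^2$. By Theorem~\ref{thm:main}(c), selected equilibria achieve the optimal order $\sigma=O(\chi^{-2})$ for every unbalanced target.

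\begin{proof}
Write $P=P_F$.

\emph{Lower bound.} The velocity $v_n=J_n/P_n=u_n-\nabla\ln P_n$ is balanced. Put
\[
 h_n=\frac{J_n}{P}-v_n=v_n\frac{P_n-P}{P}.
\]
By the Cauchy--Schwarz inequality and uniform convergence of $P_n$,
\[
 \int|h_n|P\le(1+o(1))\,\sigma_n^{1/2}\chi_n.
\]
Let $\vartheta$ be a smooth even probability density on the torus. The field $b_n=\vartheta*(v_n+\nabla\ln P)$ is balanced, and
\[
 \vartheta*F-b_n-\vartheta*h_n=\vartheta*\frac{J_F-J_n}{P}\longrightarrow0
\]
uniformly. Using $b_n$ in the definition of $d(F)$ gives
\[
 d(F)\le\int|F-\vartheta*F|P+\sup\frac{\vartheta*P}{P}\ \liminf_n\sigma_n^{1/2}\chi_n.
\]
Letting $\vartheta$ concentrate at the origin proves Eq.~\eqref{eq:price}.

\emph{Attainment.} By Theorem~\ref{thm:balanced} and a diagonal choice, it suffices to construct balanced drifts that imitate $F$ with $\limsup\sigma\chi^2\le d(F)^2$.

Call a unit vector admissible if it is orthogonal to an integer vector with no zero entry. Admissible vectors are dense in the sphere because $N\ge2$. Fix $\delta>0$ and choose a balanced $b$ that nearly attains $d(F)$. Approximate $F-b$ by constants on small disjoint cubes and cut these off smoothly. This gives a finite sum $h=\sum_m\beta_m^2\bm n_m$ with
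\[
 \int|F-b-h|\le\delta,\qquad\Lambda:=\int|h|P\le d(F)+\delta.
\]
Here the $\beta_m$ are smooth with disjoint supports, and each $\bm n_m$ is admissible, with orthogonal integer vector $k_m$. For integer $\lambda$ define
\begin{gather*}
 f=\sqrt2\sum_m\beta_m\cos(\lambda k_m\cdot x),\qquad
 \varphi_m=\frac{\sqrt2P\beta_m\sin(\lambda k_m\cdot x)}{\lambda|k_m|^2},\\
 \Gamma=\sum_m\big[(k_m\cdot\nabla\varphi_m)\bm n_m-(\bm n_m\cdot\nabla\varphi_m)k_m\big].
\end{gather*}
Then $\dv\Gamma=0$ and $\Gamma=\sqrt2P\sum_m\beta_m\bm n_m\cos(\lambda k_m\cdot x)+O(\lambda^{-1})$ in $\A^0$. For small $\varepsilon>0$ set
\[
 P'=\frac{P(1+\varepsilon f)}{\int P(1+\varepsilon f)},\qquad
 J'=J_F+\frac\Gamma\varepsilon-g,\qquad
 g_i=\frac{\int(J_{F,i}+\Gamma_i/\varepsilon)/P'\,dx_i}{\int1/P'\,dx_i}.
\]
Since $g_i$ does not depend on $x_i$, we have $\dv J'=0$. The drift $u'=J'/P'+\nabla\ln P'$ therefore has stationary density $P'$ and current $J'$. It is balanced by the choice of $g$.

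Let $\lambda\to\infty$ with $\varepsilon$ fixed. No $k_m$ has a zero entry, so each phase averages out along every coordinate line, uniformly in the other coordinates. The phase averages of $f$ and $\Gamma$ vanish, and those of $f^2$, $f\Gamma$, and $|\Gamma|^2$ are $|h|$, $Ph$, and $P^2|h|$. Expanding $(1+\varepsilon f)^{-1}$, we find that the numerator of $g_i$ tends to
\[
 \int\Big(\frac{J_{F,i}}P-h_i\Big)dx_i+O(\varepsilon)=\int(F_i-b_i-h_i)\,dx_i+O(\varepsilon).
\]
The $O(\varepsilon)$ terms may depend on $\delta$. Consequently,
\[
 \limsup_{\lambda\to\infty}\int|g|\le C(F)\delta+O(\varepsilon),
\]
and $\limsup_\lambda\sup|g|$ is bounded independently of $\varepsilon$. The same averages give
\[
 \varepsilon^2\sigma_{u'}\to\Lambda+O(\varepsilon),\qquad
 \varepsilon^{-2}\int\frac{(P'-P)^2}{P}\to\Lambda,\qquad
 \varepsilon^{-1}\|\Gamma\|_{-1}\to0.
\]
Now take $\delta=1/n$, then $\varepsilon$ small enough, and then $\lambda$ large enough. The resulting balanced drifts imitate $F$ and satisfy $\limsup\sigma\chi^2\le d(F)^2$.
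\end{proof}

\section{Discussion and conclusions}

Agreement about which states are desirable does not restrict the coarse-grained drift of forward-looking agents. It is enough that each pays for its own effort. Dey \cite{dey} traced irreversibility to the way an agent values coordinates it does not control. The corrugation shows that private effort can make this dependence arbitrary, and the ratchet turns it into an arbitrary drift. One constraint remains: each agent's force has zero mean along its own coordinate. This constraint disappears from the coarse-grained trajectories, but it fixes the least entropy production through Eq.~\eqref{eq:price}.

The results have several limitations. The costs are designed for the target, and they are nonconvex and oscillatory. Nothing is claimed about typical costs, convex costs, or uniformity in $N$. We prove uniqueness for finite horizons only, so the infinite-horizon games may have other, unselected equilibria. We have not shown that the equilibria attaining the exact constant in Theorem~\ref{thm:price} are selected, nor those of Theorem~\ref{thm:balanced} when $\rho<\rho_*(F)$.

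For unbalanced targets, large costs cannot be avoided. Integrating Eq.~\eqref{eq:stat} against $P_u$ gives $\rho\int V_iP_u=\int(U+u_i^2/2)P_u$, while the option of exerting no effort gives $\rho V_i\le\max U$. By Eq.~\eqref{eq:variational},
\[
 \sigma_u\le2N(\max U-\min U).
\]
Theorem~\ref{thm:price} then forces the range of $U$ to grow at least as fast as $\chi^{-2}$.

\appendix
\section*{Appendices}

\section{Verification and finite-horizon selection}\label{app:select}

\subsection{Proof of Lemma~\ref{lem:verify}}

For a bounded measurable profile $u$, the cost-to-go $V_i$ is the unique solution of
\[
 (\partial_s+\rho-\Delta-u\cdot\nabla)V_i=c_i+\tfrac12u_i^2,\qquad V_i(0)=0,
\]
that lies in $W^{1,2}_p$ for all finite $p$. For $T=\infty$ one drops $\partial_s$ and the initial condition and uses $W^2_p$. In both cases $\nabla V_i$ is bounded and the It\^o--Krylov formula applies \cite{krylov}. By that formula, a deviation of agent $i$ to $v$ changes its cost by
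\[
 \frac12\,\E\int e^{-\rho t}\big[(v+\partial_iV_i)^2-(u_i+\partial_iV_i)^2\big]dt,
\]
evaluated along the deviated process. By Girsanov's theorem, the law of this process at each positive time is equivalent to Lebesgue measure. So $u$ is an equilibrium exactly when $u_i=-\partial_iV_i$ almost everywhere for all $i$. Substitution gives Eq.~\eqref{eq:stat} or \eqref{eq:fin}. Conversely, a solution of these systems with bounded gradient solves the linear equation for $u_i=-\partial_iV_i$, and so is the cost-to-go of that profile.

Stationary solutions are smooth by elliptic regularity. For two solutions of Eq.~\eqref{eq:fin} with bounded gradients, let $m(s)$ be the supremum norm of the difference of their gradients. Duhamel's formula gives $m(s)\le C\int_0^s(s-t)^{-1/2}m(t)\,dt$, so $m=0$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}

Let $\mathcal L=-\Delta+M_V\nabla$. As a lower-order perturbation of the Laplacian, $-\mathcal L$ generates an analytic semigroup on $\A^0$ \cite{henry}. For $z\in S_{\gamma,\alpha}$ and $\nu\in\{0,1/4\}$, Eqs.~\eqref{eq:G} and \eqref{eq:res} give
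\[
 \|(z+\mathcal L)^{-1}\|_{\nu\to1}\le\|G_z\|_{\nu\to1}+C\|G_z\|_{-1/2\to1}\|G_z\|_{\nu\to3/2}\le C|z|^{-(1+\nu)/2}.
\]
Integrating $e^{sz}(z+\mathcal L)^{-1}$ along the boundary of the sector, and using $\gamma\le\rho/2$, we obtain
\begin{equation}\label{eq:semigroup}
 \|e^{-s(\rho+\mathcal L)}\|_{\nu\to1}\le Cs^{-(1-\nu)/2}e^{-\rho s/2},
\end{equation}
with $C$ depending only on $N,K,\gamma,\alpha$.

The rest is the Fujita--Kato argument \cite{fujita}. The heat semigroup maps $\A^0$ to $\A^1$ with norm $O(s^{-1/2})$ for small $s$, and $H(\nabla\,\cdot)$ is a bounded quadratic map from $\A^1$ to $\A^0$. By contraction, Eq.~\eqref{eq:fin} has a local solution in $\A^1$, which continues as long as its norm stays bounded. The difference $Z=\widetilde V-V$ satisfies
\[
 Z(s)=-e^{-s(\rho+\mathcal L)}V-\int_0^se^{-(s-t)(\rho+\mathcal L)}H(\nabla Z(t))\,dt.
\]
Put $m(s)=\sup_{t\le s}t^{3/8}e^{\rho t/4}\|Z(t)\|_1$. Since $\int_0^s(s-t)^{-1/2}t^{-3/4}dt=Cs^{-1/4}$, Eq.~\eqref{eq:semigroup} gives
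\[
 m(s)\le C\|V\|_{1/4}+Cm(s)^2\sup_{t>0}t^{1/8}e^{-\rho t/4}
 \le C_1\|V\|_{1/4}+C_1\rho^{-1/8}m(s)^2.
\]
The function $m$ is continuous and $m(0)=0$. If $4C_1^2\|V\|_{1/4}<\rho^{1/8}$, it can never exceed $2C_1\|V\|_{1/4}$. The solution is therefore global and obeys Eq.~\eqref{eq:turnpike}. \qed

\section{Scalar operators and averaging}

\subsection{Proof of Lemma~\ref{lem:scalar}}

Both maps are compact perturbations of the identity, because $\D_z$ gains a derivative. It suffices to prove injectivity, and elements of the kernels are smooth.

If $P+\dv G_0(bP)=0$, then $P$ is a stationary Fokker--Planck solution of zero mean. Every stationary solution is a multiple of $P_b$, so $P=0$.

If $q=\nabla G_z(b\cdot q)$, then $q=\nabla\phi$, where $\phi=G_z(b\cdot q)$ solves $(\Delta+b\cdot\nabla)\phi=z\phi$. At a maximum of $|\phi|^2$,
\[
 0\ge(\Delta+b\cdot\nabla)|\phi|^2=2\re z\,|\phi|^2+2|\nabla\phi|^2.
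\]
Thus $\phi=0$ when $\re z>0$.

By the symbol bound \eqref{eq:symbol}, there is $z_0$ such that a Neumann series bounds the inverse for all $z\in\Sigma$ with $|z|\ge z_0$. For small $\alpha$, the set $S_{\gamma,\alpha}\cap\{|z|\le z_0\}$ is a compact subset of $\{\re z>0\}$. On it the inverse is bounded by continuity. \qed

\subsection{Proof of Lemma~\ref{lem:average}}

By Eq.~\eqref{eq:symbol}, the conclusions are stable under changes of $M$ and $\overline M$ of size $O(\eta)$ in $\A^{-1/2}$. We may therefore take $M=M^\lambda$. Since the $M_k$ are smooth, we may also truncate their Fourier series at $|\xi|\le\lambda/16$.

Let $\Pi$ project onto the frequencies $|\xi|\le\lambda/4$. Put $\Pi'=I-\Pi$, $\T=\D_zM$, and $\overline\T=\D_z\overline M$. Unmarked operator norms are on $\A^{1/2}$. Then
\begin{equation}\label{eq:blocks}
 \|\T\|\le C,\qquad\Pi M\Pi=0,\qquad\|\Pi'\T\Pi'\|\le C\lambda^{-1/2},\qquad
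 \|\overline\T-\Pi\overline\T\Pi\|\le C\lambda^{-1}.
\end{equation}
The first bound is Eq.~\eqref{eq:symbol}. The identity holds because $M$ shifts every frequency by more than $\lambda/2$. The third statement is the product of the bounds
\[
 \|\Pi'\D_z\|_{0\to1/2}\le C\lambda^{-1/2},\qquad\|M\|_0\le C\lambda^{1/2},\qquad\|\Pi'\|_{1/2\to0}\le C\lambda^{-1/2}.
\]
For the fourth, every output frequency of $\overline\T-\Pi\overline\T\Pi$ has size at least $\lambda/8$, where the symbol of $\D_z$ is $O(\lambda^{-1})$.

\emph{The second-order term.} In $\Pi M\D_zM\Pi$, a pair of modes $k,k'$ with $k+k'\ne0$ shifts frequencies by more than $\lambda/2$ and contributes nothing. Hence
\[
 \mathcal E:=\Pi(M\D_zM+\overline M)\Pi=\sum_k\Pi M_{-k}\mathcal E_kM_k\Pi,
\]
where $\mathcal E_k$ acts only on frequencies $|\zeta|\le\lambda/2$ and has symbol
\[
 \frac{\ii L(k+\zeta/\lambda)}{z/\lambda^2+|k+\zeta/\lambda|^2}-\frac{\ii L(k)}{|k|^2}.
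\]
Its size is at most $C\min\{1,|\zeta|/\lambda+|z|/\lambda^2\}\le C(|\zeta|+|z|^{1/2})/\lambda$. We combine this with the symbol bound \eqref{eq:symbol} and the inequality $|\zeta|+|z|^{1/2}\le(|z|^{1/2}+\jap\xi)\jap{\xi-\zeta}$. The result is
\begin{equation}\label{eq:Eone}
 \|\D_z\mathcal E\|\le\frac C\lambda\sum_k\|M_{-k}\|_{3/2}\|M_k\|_{1/2}\le\frac C\lambda,
\end{equation}
uniformly in $z\in\Sigma$. For $|z|\le1$, the same bound on the symbol of $\mathcal E_k$ also gives
\begin{equation}\label{eq:Etwo}
 \|\mathcal E\|_{1/2\to-1/2}\le C/\lambda.
\end{equation}

\emph{Invertibility.} Write $q_0=\Pi q$ and $q_1=\Pi'q$. By Eq.~\eqref{eq:blocks}, the equation $q+\T q=g$ is equivalent to
\[
 q_1=(I+\Pi'\T\Pi')^{-1}(\Pi'g-\T q_0),\qquad q_0+\Pi\T q_1=\Pi g.
\]
Eliminate $q_1$ and use $\Pi\T^2\Pi=\D_z\mathcal E-\Pi\overline\T\Pi$ together with Eq.~\eqref{eq:Eone}. On the range of $\Pi$ this gives
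\[
 \big[I+\Pi\overline\T\Pi+O(\eta)\big]q_0=\Pi g+O(\|\Pi'g\|_{1/2}).
\]
The operator $I+\Pi\overline\T\Pi$ commutes with $\Pi$ and lies within $C/\lambda$ of $I+\overline\T$. For small $\eta$ the bracket therefore has a uniformly bounded inverse, and so does $I+\T$.

\emph{Convergence.} Let $|z|\le1$ and $\|g\|_1=1$. Then $\|\Pi'g\|_{1/2}\le C\eta$, so in $\A^{1/2}$,
\[
 q_0=\bar q+O(\eta),\qquad q_1=-\T q_0+O(\eta).
\]
Also $\|q_1\|_0\le C\lambda^{-1/2}\|q_1\|_{1/2}\le C\eta$, which proves the first half of Eq.~\eqref{eq:flux}. By Eqs.~\eqref{eq:blocks} and \eqref{eq:Etwo}, in $\A^{-1/2}$ we have
\[
 \Pi Mq=\Pi Mq_1=-\Pi M\D_zMq_0+O(\eta)=\Pi\overline M\bar q+O(\eta).
\]
Finally, $Mq-\overline M\bar q$ is bounded in $\A^{-1/2}$, so its high-frequency part is $O(\lambda^{-1/2})$ in $\A^{-1}$. This proves the second half. \qed

\begin{thebibliography}{99}\small
\bibitem{loos} S.~A.~M. Loos and S.~H.~L. Klapp, Irreversibility, heat and information flows induced by non-reciprocal interactions, New J. Phys. \textbf{22}, 123051 (2020).
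\bibitem{fruchart} M. Fruchart and V. Vitelli, Nonreciprocal many-body physics, arXiv:2602.11111 (2026).
\bibitem{monderer} D. Monderer and L.~S. Shapley, Potential games, Games Econ. Behav. \textbf{14}, 124 (1996).
\bibitem{blume} L.~E. Blume, The statistical mechanics of strategic interaction, Games Econ. Behav. \textbf{5}, 387 (1993).
\bibitem{ullmo} D. Ullmo, I. Swiecicki, and T. Gobron, Quadratic mean field games, Phys. Rep. \textbf{799}, 1 (2019).
\bibitem{hiura} K. Hiura, H. Koike, and K. Kanazawa, Detailed balance and phase transition in Nash equilibria of mean-field Ising game, arXiv:2610.36518 (2026).
\bibitem{dey} A. Dey, Foresight-dependent entropy production in stochastic two-agent dynamics, arXiv:2610.30189 (2026).
\bibitem{boldrin} M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths, J. Econ. Theory \textbf{40}, 26 (1986).
\bibitem{dana} R.-A. Dana and L. Montrucchio, Dynamic complexity in duopoly games, J. Econ. Theory \textbf{40}, 40 (1986).
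\bibitem{akao} K.-I. Akao, T. Mitra, and G. Sorger, Some rationalizability results for dynamic games, Int. J. Econ. Theory \textbf{8} (2012), doi:10.1111/j.1742-7363.2012.00195.x.
\bibitem{raz} O. Raz, Y. Suba\c{s}\i, and C. Jarzynski, Mimicking nonequilibrium steady states with time-periodic driving, Phys. Rev. X \textbf{6}, 021022 (2016).
\bibitem{busiello} D.~M. Busiello, C. Jarzynski, and O. Raz, Similarities and differences between non-equilibrium steady states and time-periodic driving in diffusive systems, New J. Phys. \textbf{20}, 093015 (2018).
\bibitem{rotskoff} S. Chennakesavalu and G.~M. Rotskoff, Probing the theoretical and computational limits of dissipative design, arXiv:2108.05452 (2021).
\bibitem{celani} A. Celani, S. Bo, R. Eichhorn, and E. Aurell, Anomalous thermodynamics at the microscale, Phys. Rev. Lett. \textbf{109}, 260603 (2012).
\bibitem{nash} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. \textbf{60}, 383 (1954).
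\bibitem{blp} A. Bensoussan, J.-L. Lions, and G. Papanicolaou, \emph{Asymptotic Analysis for Periodic Structures} (North-Holland, 1978).
\bibitem{jansons} K.~M. Jansons and G.~D. Lythe, Stochastic Stokes drift, Phys. Rev. Lett. \textbf{81}, 3136 (1998).
\bibitem{reimann} P. Reimann, Brownian motors: noisy transport far from equilibrium, Phys. Rep. \textbf{361}, 57 (2002).
\bibitem{weeren} A.~J.~T.~M. Weeren, J.~M. Schumacher, and J.~C. Engwerda, Asymptotic analysis of linear feedback Nash equilibria in nonzero-sum linear-quadratic differential games, J. Optim. Theory Appl. \textbf{101}, 693 (1999).
\bibitem{bf} A. Bensoussan and J. Frehse, Nonlinear elliptic systems in stochastic game theory, J. Reine Angew. Math. \textbf{350}, 23 (1984).
\bibitem{xing} H. Xing and G. \v{Z}itkovi\'c, A class of globally solvable Markovian quadratic BSDE systems and applications, Ann. Probab. \textbf{46}, 491 (2018).
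\bibitem{horowitz} J.~M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X \textbf{4}, 031015 (2014).
\bibitem{zvonkin} A.~K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, Math. USSR Sb. \textbf{22}, 129 (1974).
\bibitem{krylov} N.~V. Krylov, \emph{Controlled Diffusion Processes} (Springer, 1980); \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces} (AMS, 2008).
\bibitem{henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations} (Springer, 1981).
\bibitem{fujita} H. Fujita and T. Kato, On the Navier--Stokes initial value problem. I, Arch. Ration. Mech. Anal. \textbf{16}, 269 (1964).
\end{thebibliography}
\end{document}
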